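# ADDITION LAWS AND THE EXTENSION COMPLEXITY OF DISTORTION MODELS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** A convex transformation $h$ of a probability measure on $n$ outcomes induces a credal set with up to $n!$ extreme points. We study when this polytope is the exact projection of a linear or semidefinite programme of polynomial size with real coefficients. For semialgebraic $h$ we give a complete worst-case answer. Semidefinite size $O(n^4\log n)$ always suffices, and so does linear size $O(n^4\log n)$ when $h$ is piecewise rational. For every other semialgebraic $h$, some initial probabilities force exponential linear size. For $h$ analytic on $[0,1]$ with $h''>0$, we give a complete answer for typical initial probabilities: the linear (respectively, semidefinite) size is polynomial if $h$ has a rational (respectively, algebraic) addition law, and exponential otherwise. The restrictions to events of the constant odds ratio, $\chi^2$ and Kullback–Leibler neighbourhoods fall into three different worst-case classes.

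**Keywords:** Distorted probabilities, credal sets, extension complexity, addition theorems, constant odds ratio.

## 1. INTRODUCTION

Robust inference replaces an estimated probability measure $P_0$ by a set of probabilities around it, and there are many such sets to choose from. Montes, Miranda and Destercke [12] compare the usual candidates under several criteria. One of them is complexity, which they measure by counting extreme points. On $n$ outcomes there are $n$ for a linear vacuous mixture, $2^n-2$ for the constant odds ratio model, and up to $n!$ for the restriction of the latter to events.

Consider the models with lower probability $h(P_0)$ for a convex function $h$. Counting does little to separate them, because every strictly convex $h$ gives $n!$ extreme points. Nor does the cost of one lower expectation, which is always found by sorting. The differences appear when the credal set is part of a larger optimisation problem, for instance when it is intersected with other assessments or a decision is optimised against it. A natural measure is then its *extension complexity*: the size of the smallest linear or semidefinite programme that describes it, with auxiliary variables allowed.

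Small linear descriptions are known when $P_0$ is uniform [7] and when $h$ is piecewise affine [13, 16]. Under other names, they are also known for quadratic $h$ in scheduling [14], for fractional linear $h$ in queueing [2] and for exponential $h$ in auction theory [1]. The exact reformulations available for general $h$ have exponentially many constraints [11]. We know of no earlier criterion for deciding when this can be avoided. We give one for two large classes:

- For semialgebraic $h$, semidefinite descriptions of polynomial size exist for every $P_0$. Linear ones exist for every $P_0$ if and only if $h$ is piecewise rational (Theorem 4). Kinks, flat pieces and infinite slopes are allowed.
- For $h$ analytic on $[0,1]$ with $h''>0$, and for typical $P_0$, the size is either polynomial or exponential. It is polynomial exactly when $h$ satisfies a higher-order addition law, rational in the linear case and algebraic in the semidefinite case (Theorem 5).

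The upper bounds are the main work, and they draw on several earlier ideas. Our local analysis of the gap between $h$ and its tangents is close to that of Scheiderer [17] for convex sets in the plane. The absorption of a small signed term into a positive one appears in [10] and, for polytopes, in [3]. We also use a lemma of Goemans on subset sums, reported in [15]. The lower bounds combine the parameter counts of [6, 9] with the dimension argument of Shoup and Smolensky [19].

Section 2 recalls the notions we need, and Section 3 develops the general tools. Sections 4 and 5 treat semialgebraic and analytic transformations, Section 6 compares some classical models, and Section 7 discusses what remains open. All proofs are in the Appendix.

## 2. PRELIMINARY CONCEPTS

**2.1. Distorted probabilities.** Let $\mathcal X=\{1,\dots,n\}$, with $n\ge3$. A *centre* is a probability measure $P_0$ on $\mathcal X$ with masses $p_i>0$. Sets of centres are measured with the uniform distribution on the simplex. A *convex transformation* is a convex function $h:[0,1]\to[0,1]$ with $h(0)=0$ and $h(1)=1$. Its credal set is
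$$\mathcal M_h(P_0)=\{P\in\mathbb P(\mathcal X)\mid P(A)\ge h(P_0(A))\ \ \forall A\subseteq\mathcal X\}.$$

Given an ordering $\sigma$ of $\mathcal X$, let $B_i$ be the set of elements that precede $i$. For a set function $f$, put
$$\Delta_if=f(B_i\cup\{i\})-f(B_i).$$
Since $h(P_0)$ is 2-monotone, the extreme points of $\mathcal M_h(P_0)$ are the measures $P_\sigma$ with masses $\Delta_ih(P_0)$, and the minimum of $P(A)$ over the credal set is $h(P_0(A))$ [18].

We call $h$ *semialgebraic* when its graph is. Then $[0,1]$ splits into finitely many points and open intervals, and on each interval $h$ is analytic and algebraic [4]. If it is a rational function on each interval, we call it *piecewise rational*.

**2.2. Lifts and factorisations.** A *linear lift* of size $m$ expresses a polytope as an affine image of an affine section of $\mathbb R_+^m$. A *semidefinite lift* uses instead the cone of positive semidefinite matrices of order $m$. We write $\mathrm{xc}(h,P_0)$ and $\mathrm{sxc}(h,P_0)$ for the least sizes of such lifts of $\mathcal M_h(P_0)$. Thus $\mathrm{sxc}\le\mathrm{xc}\le2^n$. Constants in asymptotic notation may depend on $h$, but not on $n$ or $P_0$.

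For a nonnegative matrix $M$, let $\mathrm{rk}_+M$ be the least $m$ such that $M_{rs}=\langle a_r,b_s\rangle$ with $a_r,b_s\in\mathbb R^m_+$. Define $\mathrm{rk}_{\rm psd}M$ in the same way, with positive semidefinite matrices of order $m$. The *slack matrix*
$$S(\sigma,A)=P_\sigma(A)-h(P_0(A))$$
satisfies $\mathrm{xc}\le\mathrm{rk}_+S$ and $\mathrm{sxc}\le\mathrm{rk}_{\rm psd}S$ [8, 21].

All products of matrices below are entrywise. Both ranks are subadditive and submultiplicative, so they can also be bounded block by block. Moreover $\mathrm{rk}_{\rm psd}\le\mathrm{rk}_+$, and $\mathrm{rk}_{\rm psd}(M^2)\le\operatorname{rank}M$ for every real matrix $M$ [5].

## 3. LIFTS OF DISTORTION MODELS: GENERAL SETTING

**3.1. A product rule.** A *kernel* is a real function $f(B,A)$ of two events. We let $\Delta_i$ act on the first argument, and we use throughout the kernels
$$t=P_0(B),\qquad\alpha=P_0(A).$$
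Let $\chi_{ji}(\sigma,A)$ equal $1$ if $j$ precedes $i$, $j\notin A$ and $i\in A$, and $0$ otherwise. It has nonnegative rank one. Define matrices indexed by $(\sigma,A)$ by
$$L(f)=f(\emptyset,A)+\sum_{i\in A}\Delta_if,\qquad I(f,g)=\sum_{j\ne i}\chi_{ji}\,(\Delta_jf\,\Delta_ig+\Delta_jg\,\Delta_if).$$
The operator $L$ is linear and treats functions of $A$ as scalars. We have $L(1)=1$, $L(t)=\alpha$ and $S=L(h(t))-h(\alpha)$.

**Proposition 1.**

(a) *$L(fg)=L(f)L(g)+I(f,g)$ for all kernels $f,g$.*

(b) *If $g:[0,1]\to[0,\infty)$ is monotone, then $\mathrm{rk}_+L(g(t))\le n+1$.*

**Example 1.** The constant odds ratio model on events has $h(t)=(1-\delta)t/(1-\delta t)$, with $0<\delta<1$. Applying $L$ to the identity $(1-\delta t)h(t)=(1-\delta)t$ gives
$$S=\frac{\delta}{1-\delta\alpha}\,I(t,h(t)).$$
Hence $\mathrm{xc}\le n(n-1)$, in spite of the $n!$ extreme points found in [12, Prop. 17]. Up to scaling, this is the queueing formulation of [2]. ◆

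**3.2. Addition laws.** Let $h$ be analytic on an open interval $U$. For $T\subseteq[k]=\{1,\dots,k\}$, put
$$h_T(x_0,\dots,x_k)=h\Big(x_0+\sum_{l\in T}x_l\Big).$$
These $2^k$ functions are analytic on the convex open set $\Omega_k$ where all their arguments lie in $U$.

**Definition 1.** *The function $h$ has a rational addition law if, for some order $k\geq 1$, $h_{[k]}$ belongs to the field $\mathbb R(h_T:T\ne[k])$. It has an algebraic addition law if, for some $k$, $h_{[k]}$ is algebraic over that field.*

By analytic continuation, neither property changes when $U$ is shrunk. Their failure rules out small lifts.

**Proposition 2.** *Let $U$ be an open interval meeting $(0,1)$, and let $h$ be a convex transformation whose restriction to $U\cap(0,1)$ extends analytically to $U$. For almost every centre with $p_1\in U$ and $1-p_n\in U$, the following hold.*

(a) *If $h$ has no rational addition law on $U$, then $\mathrm{xc}(h,P_0)=\Omega(2^{n/2}/\sqrt n)$.*

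(b) *If $h$ has no algebraic addition law on $U$, then $\mathrm{sxc}(h,P_0)=\Omega(2^{n/4})$.*

These centres form a set of positive measure, and of full measure when $U\supseteq(0,1)$. Addition laws can often be excluded by looking at singularities.

**Proposition 3.** *Let $h$ be analytic on a bounded open interval $U$.*

(a) *If $h$ has an algebraic addition law, then it has a convergent Puiseux expansion, with finitely many negative exponents, at each endpoint of $U$.*

(b) *If $h$ is algebraic and has a rational addition law, then it is rational.*

## 4. SEMIALGEBRAIC TRANSFORMATIONS

This class contains the pari mutuel model, the linear vacuous model and the constant odds ratio model on events.

**Theorem 4.** *Let $h$ be a semialgebraic convex transformation.*

(a) *$\mathrm{sxc}(h,P_0)=O(n^4\log n)$ for every centre.*

(b) *If $h$ is piecewise rational, then $\mathrm{xc}(h,P_0)=O(n^4\log n)$ for every centre.*

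(c) *Otherwise, $\mathrm{xc}(h,P_0)=\Omega(2^{n/2}/\sqrt n)$ on a set of centres of positive measure, for every $n$.*

The exponent in (a) and (b) does not depend on the degree of $h$. In case (c) the two sizes differ exponentially, which is the kind of gap asked about in [5]. Sometimes the semidefinite lift takes a simple form.

**Example 2.** For $h(t)=1-\sqrt{1-t}$, the constraints are $P(A)\le\sqrt{P_0(A)}$. A mass function $q$ satisfies them if and only if there is an entrywise nonnegative matrix $Z$ with row sums $p_i$ such that
$$\tfrac12(Z+Z^{\top})\succeq(q_iq_j)_{i,j}.$$
Indeed, these conditions give $q(A)^2\le\sum_{i,j\in A}Z_{ij}\le P_0(A)$. Conversely, they define a convex set containing every extreme point $q_i=\Delta_i\sqrt{P_0}$: take $Z_{ii}=q_i^2$, $Z_{ij}=2q_iq_j$ when $j$ precedes $i$, and $Z_{ij}=0$ otherwise. ◆

## 5. ANALYTIC TRANSFORMATIONS

For analytic transformations with positive curvature, the necessary conditions of Proposition 2 are also sufficient at typical centres.

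**Theorem 5.** *Let $h$ be a convex transformation that extends analytically to an open interval $U\supset[0,1]$, with $h''>0$ on $[0,1]$.*

(a) *If $h$ has a rational addition law, then $\mathrm{xc}(h,P_0)=n^{O(1)}$ outside a set of centres of measure at most $2^{-n}$. Otherwise, $\mathrm{xc}(h,P_0)=\Omega(2^{n/2}/\sqrt n)$ for almost every centre.*

(b) *If $h$ has an algebraic addition law, then $\mathrm{sxc}(h,P_0)=n^{O(1)}$ outside a set of centres of measure at most $2^{-n}$. Otherwise, $\mathrm{sxc}(h,P_0)=\Omega(2^{n/4})$ for almost every centre.*

Thus one identity in a fixed number of variables produces small lifts in all dimensions, and the typical size cannot have intermediate growth.

**Example 3.** Let $h(t)=(e^{t^2}-1)/(e-1)$ and $g=1+(e-1)h$. Third differences of $t^2$ vanish, so for $k=3$ we have
$$\prod_{|T|\text{ odd}}g_T=\prod_{|T|\text{ even}}g_T.$$
This is a rational addition law for $h$. Its credal sets therefore have linear lifts of polynomial size at typical centres. ◆

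## 6. COMPARISON OF SOME CLASSICAL MODELS

The lower envelope on events of a $\chi^2$ or Kullback–Leibler ball of radius $\delta>0$ is a convex transformation of its centre. The corresponding rows below concern the credal set of this lower probability, which is in general larger than the ball. We write $\Phi$ for the standard normal distribution function and $\mathrm{kl}(s,t)=s\log\frac st+(1-s)\log\frac{1-s}{1-t}$.

**Corollary 6.** *The least sizes of lifts are as follows. "Polynomial" refers to all centres, and "exponential" to a set of centres of positive measure.*

| Model | $h(t)$ | Linear | Semidefinite |
|---|---|---|---|
| Pari mutuel, linear vacuous | piecewise affine | polynomial | polynomial |
| Constant odds ratio on events | $(1-\delta)t/(1-\delta t)$ | polynomial | polynomial |
| Power, $\gamma>1$ integer | $t^\gamma$ | polynomial | polynomial |
| Power, $\gamma>1$ rational, not integer | $t^\gamma$ | exponential | polynomial |
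| $\chi^2$ on events | $(t-\sqrt{\delta t(1-t)})^+$ | exponential | polynomial |
| Power, $\gamma>1$ irrational | $t^\gamma$ | exponential | exponential |
| Wang transform, $\delta>0$ | $\Phi(\Phi^{-1}(t)-\delta)$ | exponential | exponential |
| Logarithmic, $0<\delta<1$ | $\log(1-\delta t)/\log(1-\delta)$ | exponential | exponential |
| Kullback–Leibler on events | $\min\{s:\mathrm{kl}(s,t)\le\delta\}$ | exponential | exponential |

## 7. CONCLUSIONS

Distortion models with the same number of extreme points can have very different descriptions. In the two classes studied here, the difference is governed by the algebraic identities that the transformation satisfies. In particular, the constant odds ratio model on events, which has the largest possible number of extreme points, belongs to the simplest class.

Our lower bounds concern exact descriptions. They do not obstruct approximation, for which $h$ can be replaced by a piecewise affine function. Our upper bounds concern the existence of lifts with real coefficients, and we make no claim about the time needed to construct them.

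We do not know whether the exceptional set of centres, or the assumption $h''>0$, can be removed from Theorem 5. An explicit list of the functions with an addition law would also be of interest.

## APPENDIX A. PROOFS

*Proof of Proposition 1.* (a) We have
$$\Delta_i(fg)=f(B_i)\Delta_ig+g(B_i)\Delta_if+\Delta_if\,\Delta_ig.$$
Here $f(B_i)$ is $f(\emptyset)$ plus the sum of $\Delta_jf$ over the $j$ preceding $i$, and likewise for $g$. Sum over $i\in A$ and add $f(\emptyset)g(\emptyset)$. The terms with $j\notin A$ form $I(f,g)$, and the others form $L(f)L(g)$.

(b) If $g$ is nondecreasing, the definition of $L$ is a nonnegative factorisation. If it is nonincreasing, use $L(g(t))=g(1)-\sum_{i\notin A}\Delta_ig(t)$. □

*Proof of Proposition 2.* Take $k=n-2$ and $(x_0,\dots,x_k)=(p_1,\dots,p_{n-1})$. The numbers $z_T=h_T(x)$ are the minima of $P(A)$ over the credal set, for the events $A$ that contain $1$ but not $n$.

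The substitution $x_0\mapsto x_0+x_l$, $x_l\mapsto-x_l$ preserves $\Omega_k$ and exchanges $h_T$ with $h_{T\triangle\{l\}}$. Hence any $h_T$ may take the place of $h_{[k]}$ in Definition 1.

(a) No $h_T$ lies in the field generated by the others. By induction on the number of functions, the $2^{2^k}$ square-free products of the $h_T$ are linearly independent. A nonzero analytic function vanishes only on a null set. Therefore, for almost every $x$, the square-free products of the $z_T$ are linearly independent over $\mathbb Q$.

A linear lift of size $m\le2^n$ is specified by at most $m$ independent equations and an affine map to $\mathbb R^n$. Let $\theta$ be the list of their $N\le(m+n)(m+1)$ coefficients. Each minimum is attained at a basic feasible solution. By Cramer's rule, $z_T=F_T(\theta)/G_T(\theta)$ for integer polynomials $F_T,G_T$ of degree at most $m+1$, with $G_T(\theta)\ne0$.

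After multiplication by $\prod_TG_T(\theta)$, every square-free product is an integer polynomial in $\theta$ of degree at most $(m+1)2^k<4^n$. Such numbers span a rational vector space of dimension at most $4^{nN}$. Thus $2^{n-2}\le2n(m+n)(m+1)$, which gives the bound.

(b) Now the $h_T$ are algebraically independent, so for almost every $x$ the $z_T$ are algebraically independent over $\mathbb Q$. A semidefinite lift of size $m$ has a list $\theta$ of at most $(m^2+n)(m^2+1)$ coefficients. Each $z_T$ is defined by a first-order formula with parameters $\theta$, and so is algebraic over $\mathbb Q(\theta)$ by quantifier elimination [4]. Comparing transcendence degrees gives $2^{n-2}\le(m^2+n)(m^2+1)$. □

*Proof of Proposition 3.* Write $U=(c,d)$. A law gives a polynomial equation for $h_{[k]}$ whose coefficients are polynomials in the other $h_T$, and whose leading coefficient is not identically zero. Choose a point of $\Omega_k$ with $x_1,\dots,x_k<0$ at which this coefficient is nonzero. Fix these $x_l$ and let $\tau=x_0+\dots+x_k$ vary. We obtain a nontrivial equation for $h(\tau)$ on $(c,d-\sum_{l\ge1}|x_l|)$. Its coefficients are polynomials in finitely many shifts $h(\tau+s)$ with $s>0$.

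(a) These shifts are analytic at $\tau=c$, so Puiseux's theorem applies there. For $d$, take $x_1,\dots,x_k>0$ instead.

(b) The equation has degree one, so $h$ lies in the field generated by the shifts. Suppose that $h$ is not rational. Since $\mathbb C$ is simply connected, the extension $\mathbb C(\tau,h)/\mathbb C(\tau)$ ramifies over a nonempty finite set $\Sigma\subset\mathbb C$. The extension generated by $h(\tau+s)$ ramifies over $\Sigma-s$. A point of $\Sigma$ with largest real part lies in none of these translates. The compositum of the shifted extensions is therefore unramified over that point, and cannot contain $h$. □

**Lemma 7.** *If $\operatorname{rank}M\le r$ and $\lambda\ge r\max|M|$, then $\mathrm{rk}_+(\lambda+M)\le2r+1$.*

*Proof.* Choose a square submatrix of order $\operatorname{rank}M$ with largest absolute determinant, and let $a_s$ be the corresponding columns of $M$. By Cramer's rule, $M=\sum_sa_sb_s$, where the $b_s$ are functions of the column index with $|b_s|\le1$. The required factorisation is
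$$\lambda+M=\Big(\lambda-\sum_s|a_s|\Big)+\sum_sa_s^+(1+b_s)+\sum_sa_s^-(1-b_s).\qquad\square$$

*Proof of Theorem 4.* Part (c) follows from Propositions 3(b) and 2(a), applied on an interval where $h$ is analytic and not rational.

For (a) and (b), we bound the rank of $S=L(h(t))-h(\alpha)$ for any convex semialgebraic $h:[0,1]\to\mathbb R$. Write $\mathrm{rk}$ for $\mathrm{rk}_{\rm psd}$ in (a) and for $\mathrm{rk}_+$ in (b). Let $S_J$ consist of the columns with $\alpha\in J$.

**Step 1: reduction to a one-sided neighbourhood.** The columns with $\alpha\in\{0,1\}$ vanish. Suppose that an affine function $\ell\le h$ agrees with $h$ on a nonempty set $J$. Then $S_J=L((h-\ell)(t))$, and $h-\ell$ is a sum of two nonnegative monotone functions. Proposition 1(b) gives $\mathrm{rk}_+S_J=O(n)$. This covers single interior points and intervals where $h$ is affine.

The matrix $S$ is unchanged if we replace $h(t)$ by $h(1-t)$, reverse $\sigma$ and complement $A$. By compactness of $[0,1]$, it is therefore enough to prove the following. If $h$ is not affine immediately to the right of $c\in[0,1)$, then there is $\varepsilon>0$, independent of $n$ and $P_0$, such that
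$$\mathrm{rk}\,S_{(c,c+\varepsilon)}=O(n^4\log n).$$

**Step 2: the gap between $h$ and its tangents.** By Puiseux's theorem, for small $u>0$,
$$h(t)=\ell(t)+u^aW(u),\qquad t=c+u^b.$$
Here $\ell$ is affine, $a\ne b$ are positive integers, and $W$ is algebraic and analytic at $0$ with $W(0)\neq0$. In case (b), $b=1$ and $W$ is rational. Convexity gives $\omega:=\frac12a(a-b)W(0)>0$.

Let $R_0(u,W(u))=0$ be a polynomial equation of least degree in $W$, and let $m$ be the order at $0$ of $\partial_2R_0(u,W(u))$. Write $W=Q+u^me$, where $Q$ is the Taylor polynomial of degree $m$, so that $e(0)=0$. Then $\partial_2R_0(u,Q(u))$ also has order $m$. By Taylor's formula,
$$R(u,y)=u^{-2m}R_0(u,Q(u)+u^my)$$
is a polynomial with $R(u,e(u))=0$ and $\partial_2R(0,0)\ne0$.

For $\alpha=c+\beta^b$, put
$$\varphi_\alpha(t)=h(t)-h(\alpha)-h'(\alpha)(t-\alpha),\qquad x=\frac u\beta-1,\qquad y=e(u)-e(\beta).$$
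Then
$$\beta^{-a}\varphi_\alpha(t)=(1+x)^aW(u)-W(\beta)-\frac{aW(\beta)+\beta W'(\beta)}b\big((1+x)^b-1\big).$$
Substitute $u=\beta(1+x)$ and $e(u)=e(\beta)+y$. The right side becomes a polynomial $\Pi$ in $x,y$, with coefficients analytic in $\beta$ near $0$. In the same way, the identity $R(u,e(u))/\partial_2R(\beta,e(\beta))=0$ becomes $\Pi_0(x,y)=0$.

Neither polynomial has a constant term. The linear part of $\Pi_0$ is $y-\beta e'(\beta)x$, and that of $\Pi$ is $\beta^m$ times this. Hence $\Pi-\beta^m\Pi_0$ has only terms of degree at least two. At $\beta=0$ its coefficient of $x^2$ is $\omega$, since $\Pi_0$ then does not involve $x$.

Adding $(c_1x+c_2y)\Pi_0$ for suitable constants, we make the quadratic part at $\beta=0$ equal to $\omega(x^2+\frac23y^2)$. The squares $(x+sy)^2$, for $s\in\{-1,0,1\}$, form a basis of the quadratic forms. Therefore
$$\varphi_\alpha(t)=\frac\omega3\,\beta^a\sum_{s=-1}^1(x+sy)^2w_s. \tag{1}$$
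Each $w_s$ is a polynomial in $x,y$ with coefficients analytic in $\beta$, and equals $1$ at $\beta=x=y=0$.

**Step 3: one short interval.** Let $0<\rho\le\eta$, where $\eta$ is a small constant. The implied constants in this step are independent of $\eta$ and $\rho$. Let $J=[t_0,t_1]$ correspond to $\rho\le u\le(1+\eta)\rho$. We show that $\mathrm{rk}\,S_J=O(n^3)$.

Let $\bar t$ be the point of $J$ nearest to $t$, and put $V_0=L((t_0-t)^+)$ and $V_1=L((t-t_1)^+)$. Since $S_J=L(\varphi_\alpha(t))$, we have
$$S_J=L(\varphi_\alpha(\bar t))+(h'(\alpha)-h'(t_0))V_0+(h'(t_1)-h'(\alpha))V_1+V_2, \tag{2}$$
where $V_2=L(\varphi_{t_0}(t)1_{t<t_0})+L(\varphi_{t_1}(t)1_{t>t_1})$. By Proposition 1(b), $V_0,V_1,V_2$ have nonnegative rank $O(n)$.

From now on take $u=(\bar t-c)^{1/b}$ and $v=(u-\rho)/(\eta\rho)$. Then $\Delta_iv\ge0$ and $\sum_i\Delta_iv=1$. Call a function $\epsilon(v,\beta)$ on $[0,1]\times[\rho,(1+\eta)\rho]$ *small* if:

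- it is a sum of $O(1)$ products of a function of $v$ and a function of $\beta$; and
- $|\epsilon|+|\partial_v\epsilon|=O(\eta)$.

The functions $x$, $y$, $\beta y/(\eta\rho)$ and $w_s-1$ are small. If $\epsilon$ is small, the mean value theorem gives
$$\Delta_i\epsilon=\Delta_iv\,M_i,\qquad L(\epsilon)=\sum_l\Delta_lv\,\big(\epsilon(0,\beta)+1_A(l)M_l\big), \tag{3}$$
where the $M_i$ have rank $O(1)$ and entries $O(\eta)$.

Suppose that $f-(u-\beta)/(\eta\rho)$ and $w-1$ are small. Proposition 1(a) and (3) give
$$\begin{aligned}L(f^2w)-L(f)^2L(w)&=I(f,f)L(w)+I(f^2,w)\\&=\sum_{j\neq i}\sum_l\chi_{ji}\,\Delta_jv\,\Delta_iv\,\Delta_lv\,(2+M_{jil}),\end{aligned} \tag{4}$$
where again the $M_{jil}$ have rank $O(1)$ and entries $O(\eta)$. For sufficiently small $\eta$, Lemma 7 shows that (4) has nonnegative rank $O(n^3)$. By (3) and the same lemma, $L(w)$ and $\frac32-L(w)$ have nonnegative rank $O(n)$.

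*Case (a).* Apply (4) with $f=\beta(x+sy)/(\eta\rho)$ and $w=w_s$. As $L(f)$ has rank $O(n)$, we have $\mathrm{rk}_{\rm psd}(L(f)^2L(w))=O(n^2)$. Now (1) and (2) give $\mathrm{rk}_{\rm psd}S_J=O(n^3)$.

*Case (b).* Here $e$ is rational, with a denominator $q$ such that $q(0)\ne0$. The divided difference $(e(u)-e(\beta))/(u-\beta)$ is a polynomial in $u,\beta$ divided by $q(u)q(\beta)$. Hence $y/x$ is small, and (1) becomes
$$\varphi_\alpha(\bar t)=\kappa(\bar t-\alpha)^2w,\qquad\kappa=\omega\rho^{a-2},$$
with $w-1$ small. Also $h''=2\kappa(1+O(\eta))\ge\frac32\kappa$ on $J$.

We have $L(\bar t-\alpha)=V_0-V_1$. By (4), $L(\varphi_\alpha(\bar t))$ equals $\kappa(V_0-V_1)^2L(w)$ plus a matrix of nonnegative rank $O(n^3)$. Moreover,
$$(V_0-V_1)^2=V_0L(\bar t-t_0)+V_1L(t_1-\bar t)-(\alpha-t_0)V_0-(t_1-\alpha)V_1.$$
After multiplication by $\kappa L(w)$, the first two terms have nonnegative rank $O(n^3)$. The third combines with the $V_0$ term of (2) to give
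$$V_0\Big[\big(h'(\alpha)-h'(t_0)-\tfrac32\kappa(\alpha-t_0)\big)+\kappa(\alpha-t_0)\big(\tfrac32-L(w)\big)\Big],$$
which has nonnegative rank $O(n^2)$. The fourth combines with the $V_1$ term in the same way. Thus $\mathrm{rk}_+S_J=O(n^3)$.

**Step 4: counting intervals.** Fix $\eta$. The intervals with $\rho=\eta(1+\eta)^{-r}$, $r\ge0$, cover $(c,c+\eta^b)$. It remains to show that only $O(n\log n)$ of them contain a value $P_0(A)$. This is Goemans' lemma [15], whose proof we recall.

Keeping a fixed proportion of the occupied intervals, we obtain numbers $d_r=P_0(A_r)-c>0$, for $1\le r\le K$, with $d_r\ge2d_{r+1}$. Write $d_r=y_r\cdot(p_1,\dots,p_n,c)$, with $y_r\in\{-1,0,1\}^{n+1}$. The polyhedron
$$\{z\ge0:\ (y_r-2y_{r+1})\cdot z\ge0\ \ (r<K),\ \ y_K\cdot z=1\}$$
is nonempty, so it has a vertex $z$. By Cramer's rule the coordinates of $z$ are at most $3^{n+1}(n+1)!$. Since $2^{K-1}\le y_1\cdot z$, we get $K=O(n\log n)$. □

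*Proof of Theorem 5.* The lower bounds follow from Proposition 2. For the upper bounds, assume a law of order $k$ and let $n$ be large. Write $\mathbf h=(h_T)_T$. Clearing denominators in the minimal polynomial of $h_{[k]}$ gives a polynomial $\Psi$ with
$$\Psi(\mathbf h)=0,\qquad D:=(\partial_{[k]}\Psi)(\mathbf h)\not\equiv0.$$
If the law is rational, $\Psi$ has degree one in the variable indexed by $[k]$. Fix a compact interval $U_0\subset U$ with $[0,1]$ in its interior.

**Step 1: a tree of partial sums.** A node $\nu=(Y,s)$ consists of an event and a real number, and carries the function $t_\nu(B)=s+P_0(B\cap Y)$. The root is $(\mathcal X,0)$, and nodes with $|Y|<k$ are leaves.

At any other node, split $Y$ into blocks $Y_1,\dots,Y_k$ whose sizes differ by at most one. Draw new independent uniform variables $z_1,\dots,z_k\in[0,1/n]$, and put
$$x^\nu(B)=\Big(s-\sum_lz_l,\ z_1+P_0(B\cap Y_1),\ \dots,\ z_k+P_0(B\cap Y_k)\Big).$$
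For each $T\ne[k]$, create the child $\mu=(\bigcup_{l\in T}Y_l,\ s-\sum_{l\notin T}z_l)$. Then
$$h_T(x^\nu(B))=h(t_\mu(B)),\qquad h_{[k]}(x^\nu(B))=h(t_\nu(B)).$$
The event of a child has at most $(1-\frac1{2k})|Y|$ elements. The tree therefore has depth $O(\log n)$ and $n^{O(1)}$ nodes, and all $t_\nu(B)$ lie in $U_0$. In particular, all $x^\nu(B)$ lie in a fixed compact subset of $\Omega_k$.

On that compact set, $\{|D|\le\varepsilon\}$ has volume $O(\varepsilon^\theta)$ for some $\theta>0$. Indeed, by Weierstrass preparation, $D$ is locally a nonvanishing function times a monic polynomial in a suitable coordinate. A monic polynomial of degree $m$ has modulus at most $\varepsilon$ only within distance $\varepsilon^{1/m}$ of its roots.

Draw $P_0$ uniformly. At an internal node other than the root, $x^\nu(B)$ has density at most $n^{k+1}$, because $s$ involves a variable drawn at the parent. The same bound holds at the root when $B\ne\emptyset,\mathcal X$, because $P_0(B)$ has a beta density bounded by $n$. A union bound shows that, for a suitable constant $C$, with probability at least $1-2^{-n}$,
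$$\min_ip_i\ge2^{-Cn}\quad\text{and}\quad|D(x^\nu(B))|\ge2^{-Cn}\ \text{ for all these pairs }(\nu,B). \tag{5}$$
Outside a set of centres of measure at most $2^{-n}$, we can therefore fix a tree satisfying (5).

**Step 2: a polynomial approximation.** Put $\xi_i=1_B(i)-1_A(i)$. Since $L(\xi_i)=0$, Proposition 1(a) gives, for arbitrary kernels $K_i$,
$$L\Big(\sum_i\xi_iK_i\Big)=\sum_{j\ne i}\chi_{ji}(\Delta_jK_i+\Delta_iK_j). \tag{6}$$
If $f(A,A)=0$ for all $A$, changing $A$ into $B$ one element at a time gives
$$f=\sum_i\xi_iK_i,\qquad K_i=f(C_i\cup\{i\},A)-f(C_i,A), \tag{7}$$
where $C_i=\{l\in B:l<i\}\cup\{l\in A:l>i\}$.

Chebyshev approximations to an analytic function converge geometrically, as do their derivatives of each fixed order [20]. Put $3\kappa=\min_{[0,1]}h''$. There is thus a polynomial $g$ of degree at most $n^2$ such that $e=h-g$ satisfies $|e|\le2^{-\Omega(n^2)}$ on $U_0$, while $g''\ge2\kappa$ and $|g'''|=O(1)$ on $[0,1]$.

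Apply (6) and (7) to $f=g(t)-g(\alpha)$. For $j<i$ we have $\Delta_iK_j=0$ and
$$\Delta_jK_i=\int_0^{p_i}\!\!\int_0^{p_j}g''(a+b+\tau+\tau')\,d\tau\,d\tau'=:p_ip_jG_{ji}.$$
Here $a=P_0(\{l\in B_j:l<i\})$ depends only on $\sigma$, and $b=P_0(\{l\in A:l>i\})$ depends only on $A$. Setting $G_{ij}=G_{ji}$, we obtain
$$L(g(t))-g(\alpha)=\sum_{j\ne i}\chi_{ji}\,p_ip_j\,G_{ji}. \tag{8}$$

The matrix $G_{ji}$ is a polynomial in $a+b$, so it has rank $O(n^2)$. Group its rows and columns by placing $a$ and $b$ in intervals of length $n^{-3}$. On each of the $O(n^6)$ blocks, $G_{ji}$ is within $O(n^{-3})$ of a constant that is at least $2\kappa$. Lemma 7 gives
$$\mathrm{rk}_+(G_{ji}-\kappa)=n^{O(1)}. \tag{9}$$

**Step 3: the approximation error.** Call a kernel or matrix of rank $n^{O(1)}$ *negligible* if its entries have modulus at most $2^{-\Omega(n^2)}$, and *moderate* if they have modulus at most $2^{O(n\log n)}$. These bounds will be uniform over the nodes. The operations $\Delta_i$ and $L$ preserve both properties. Let $\mathcal H$ be the class of kernels $\sum_i\xi_iK_i$ with all $K_i$ negligible.

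The kernels
$$E_\nu(B,A)=e(t_\nu(B))-e(t_\nu(A))$$
are negligible and have rank at most two. At a leaf, $E_\nu$ depends on fewer than $k$ of the indicators $1_B(i)$, so (7) gives $E_\nu\in\mathcal H$.

At an internal node, let $\mathbf E$ have coordinate $E_\nu$ at $[k]$, and coordinate $E_\mu$ at the index of each child $\mu$. Consider
$$F_\nu=\Psi\big(\mathbf h(x^\nu(B))-\mathbf E\big).$$
By the addition law, $F_\nu$ vanishes when $B=A$ and has entries of modulus at most $2^{-\Omega(n^2)}$. The arguments of $\Psi$ have the form $g(t_\mu(B))+e(t_\mu(A))$. Thus $F_\nu$ is a polynomial of degree $O(n^2)$ in the $k$ numbers $P_0(B\cap Y_l)$, with coefficients depending on $A$. Its kernels in (7) therefore have rank $O(n^{2k})$, and so $F_\nu\in\mathcal H$.

Expand $F_\nu$ in powers of $\mathbf E$. Apart from $-D(x^\nu(B))E_\nu$, every term is divisible by $E_\nu^2$ or by $E_\mu$ for some child $\mu$. We divide by $D(x^\nu(B))$, which depends only on $B$, and use (5). This gives
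$$E_\nu=H_\nu+\sum_{\mu\text{ child of }\nu}M_{\nu\mu}E_\mu+M_\nu E_\nu^2,\qquad H_\nu\in\mathcal H. \tag{10}$$
The kernels $M_{\nu\mu}$ and $M_\nu$ have rank $O(1)$ and entries bounded by $2^{O(n)}$. For a rational law we can take $M_\nu=0$.

At the root, the rows $B\in\{\emptyset,\mathcal X\}$ are not covered by (5). There we replace $1/D$ by $0$, and add to $H_\nu$ the kernels $1_{B=B_0}E_\nu$ for $B_0=\emptyset,\mathcal X$. These belong to $\mathcal H$, because their kernels in (7) have rank at most one. Hence (10) holds at the root as well.

Substitute (10) repeatedly down the tree. A product of multipliers along a path has rank $O(1)^{O(\log n)}=n^{O(1)}$ and is moderate. For every node we get
$$E_\nu=H'_\nu+\sum_\mu M'_{\nu\mu}E_\mu^2, \tag{11}$$
where $\mu$ ranges over all nodes, $H'_\nu\in\mathcal H$, and the $M'_{\nu\mu}$ are moderate. They are zero for a rational law.

**Step 4: absorbing the error.** Denote the root by $0$, so that $S$ is the sum of (8) and $L(E_0)$. Call $\sum_{j\neq i}\chi_{ji}N_{ji}$ an *error term* if all $N_{ji}$ are negligible. By (5) and Lemma 7, each $\kappa p_ip_j+N_{ji}$ then has nonnegative rank $n^{O(1)}$. Together with (9), this shows that (8) plus any error term has nonnegative rank $n^{O(1)}$.

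For a rational law, $E_0\in\mathcal H$, so $L(E_0)$ is an error term by (6). This proves (a).

For an algebraic law, put $\Lambda=2^{n^{3/2}}$. To the expression (11) for $E_0$, add
$$0=\Lambda\sum_\nu E_\nu\Big(E_\nu-H'_\nu-\sum_\mu M'_{\nu\mu}E_\mu^2\Big).$$
The result is
$$E_0=H+\sum_\mu(\Lambda+W_\mu)E_\mu^2,\qquad W_\mu=M'_{0\mu}-\Lambda\sum_\nu E_\nu M'_{\nu\mu}.$$
Since each $\Lambda E_\nu$ is negligible, $H\in\mathcal H$ and the $W_\mu$ are moderate. By Proposition 1(a),
$$L\big((\Lambda+W_\mu)E_\mu^2\big)=(\Lambda+L(W_\mu))L(E_\mu)^2+(\Lambda+L(W_\mu))I(E_\mu,E_\mu)+I(W_\mu,E_\mu^2).$$
The last two summands are error terms, as is $L(H)$. In the first summand, $\Lambda+L(W_\mu)$ has nonnegative rank $n^{O(1)}$ by Lemma 7, and $\mathrm{rk}_{\rm psd}(L(E_\mu)^2)=O(n)$. Summing over the $n^{O(1)}$ nodes proves (b). □

*Proof of Corollary 6.* The first five rows follow from Theorem 4. For the others we use Propositions 3(a) and 2(b). A nonzero Puiseux series is asymptotic to a nonzero constant times a rational power, and this fails in each case.

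- For irrational $\gamma$, it fails for $t^\gamma$ at $0$.
- The Wang transform is analytic on $(0,1)$. As $t\to0$, we have $h(t)/t\to0$ and $\log h(t)/\log t\to1$.
- The logarithmic transformation extends analytically to $(0,1/\delta)$ and grows logarithmically at the right endpoint.
- The Kullback–Leibler transformation is analytic on $(1-e^{-\delta},1)$ by the implicit function theorem. The equation $\mathrm{kl}(h(t),t)=\delta$ gives $(1-h(t))\log\frac1{1-t}\to\delta$ as $t\to1$. □
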